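\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Llin}{\mathcal{L}_{\rm lin}}
\newcommand{\blin}{\beta_{\rm lin}}
\newcommand{\Bv}{\mathbf{B}}
\newcommand{\Ev}{\mathbf{E}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Mv}{\mathbf{M}}
\newcommand{\Nv}{\mathbf{N}}
\DeclareMathOperator{\rk}{rank}
\allowdisplaybreaks

\begin{document}

\title{Linear Index Codes Can Leak Almost Everything When Perfect Secrecy Is Achievable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The loss of secrecy caused by linear encoding is studied for index coding with $s$ sensitive messages, $u$ non-sensitive messages, and a guessing adversary.
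We construct problems with $u=(\log s)^{O(\log\log s)}$, and with many receivers per sensitive message, in which a nonlinear code leaks nothing while every vector linear code over every finite field has leakage rate $(1-o(1))s$.
These problems have broadcast rate $u$, yet linear codes asymptotically save nothing over uncoded transmission.
For undirected side information graphs on $n$ messages, we obtain zero leakage against linear leakage $n^{1-o(1)}$, and a ratio $n^{1-o(1)}$ between the linear and nonlinear broadcast rates, again over all finite fields.
Finally, for fixed $s$ and unrestricted $u$, the supremum of the optimal linear leakage rate over problems that admit perfect secrecy is exactly $s-1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{birk,baryossef}, a single broadcast must serve several receivers, each of which already holds some of the messages.
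An adversary who overhears the broadcast can use it to guess messages, and its gain is measured by the factor by which its success probability grows \cite{smith,issa,liu2021}.
This paper asks how much of that gain can be caused by linear encoding alone.

Liu, Ong, Yeoh, Sadeghi, Kliewer, and Johnson \cite{liu2022} introduced a model in which $s$ of the $n$ messages are sensitive and the other $u$ can be used as keys.
They determined the least leakage of deterministic scalar linear codes and proved a converse for all codes.
They also observed, using \cite{lubetzky}, that the two bounds are not always within a constant of each other.
Linear codes are the standard constructive tool in secure index coding \cite{dau}.
It is therefore natural to hope that, when perfect secrecy is possible, a linear code with long messages over a well-chosen field hides at least a fixed fraction of the sensitive data.

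The known results on compression do not rule this out.
Vector linear codes are suboptimal \cite{dfz,rouayheb,sharififar}.
Lubetzky and Stav \cite{lubetzky} separated nonlinear from scalar linear index codes by a factor $n^{1-o(1)}$ over a prescribed field, and by $n^{1/2-o(1)}$ over all fields at once.
Blasiak, Kleinberg, and Lubetzky \cite{bkl2011} obtained a factor $n^{c}$, for some $c>0$, against vector linear codes over all fields, and raised the question of whether the gap in network coding can be $n^{1-\epsilon}$.
The best bound we know for vector linear index codes over all fields is $n^{1/2-o(1)}$, which follows by combining \cite{lubetzky} with the fractional Haemers bound \cite{bukh}.

We show that linear codes need not hide any fixed fraction.
Each problem below has a deterministic code with zero leakage.
The stated leakage is incurred by every vector linear code over every finite field, even with private randomness.
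\begin{itemize}
\item With $u=(\log n)^{O(\log\log n)}$ and quasi-polynomially many receivers, the linear leakage rate can be at least $(1-1/\log_2 n)n$ for large $n$, although the broadcast rate is only $u$ (Corollary~\ref{cor:main}).
\item With one receiver per message and symmetric side information, it can be $n^{1-o(1)}$, although the broadcast rate is $n^{o(1)}$ (Theorem~\ref{thm:graph}). This answers the above question of \cite{bkl2011} affirmatively.
\item With any fixed $s\ge2$ and sufficiently many non-sensitive messages, it can exceed $s-1-\epsilon$ (Theorem~\ref{thm:fixed}).
\end{itemize}

The first statement is the main result.
Its messages are labelled by points, and each receiver knows the other messages on an affine flat modulo $p$, where $p$ is $2$ or $3$.
The key step shows that, in characteristic different from $p$, restricting a suitable subcode to a hyperplane squares the relative redundancy of a linear code.

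Section~\ref{sec:model} sets up the model.
Section~\ref{sec:code} gives the nonlinear scheme, and Section~\ref{sec:main} proves the main lower bound.
Sections~\ref{sec:graph} and~\ref{sec:fixed} treat undirected problems and fixed $s$.
Section~\ref{sec:upper} shows that $s-1$ cannot be exceeded, and that a constant leaked fraction of $n$ requires $u=\Omega(\log n/\log\log n)$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model and Preliminaries}

A server holds independent messages $X_j$, $j\in[n]$, each uniform on $\Fb_q^t$.
We write $X_J=(X_j,j\in J)$.
Receiver $i$ wants $X_{w_i}$ and knows $X_{A_i}$, where $w_i\notin A_i$.
A receiver with several demands is treated as several receivers.
As in \cite{liu2022}, different receivers may want the same message.
A problem is \emph{undirected} if every message is wanted by exactly one receiver and $A_i$ is the neighborhood of $w_i$ in a fixed simple graph on $[n]$.

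A code maps $X_{[n]}$, possibly at random, to a codeword $Y$ with $M$ possible values.
It is \emph{valid} if every receiver decodes without error.
Its rate is $t^{-1}\log_q M$, and the broadcast rate $\beta$ is the infimum of the rates of valid codes.

\subsection{Information Leakage Metric}

The set $[n]$ is split into a sensitive part $S$ of size $s$ and a non-sensitive part $U$ of size $u$.
Throughout, the adversary sees $Y$ and has no side information.
The leakage rate of a code is
\begin{align}
\Lc=\frac1t\log_q\frac{\Eb_Y\big[\max_{x_S}P_{X_S|Y}(x_S|Y)\big]}{q^{-st}}\in[0,s].
\end{align}
It vanishes exactly when $Y$ is independent of $X_S$, which is called \emph{perfect secrecy}.
Let $\Lc^*$ be the limit, as $t\to\infty$, of the infimum of $\Lc$ over valid codes.

Let $\tilde\Gamma$ be the problem $\Gamma$ together with receivers that know $X_S$ and want the messages in $U$.
By \cite[Theorem 2]{liu2022},
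\begin{align}\label{eq:liu}
\Lc^*(\Gamma)\ge\beta(\tilde\Gamma)-u.
\end{align}

\subsection{Linear Codes}

A code is \emph{linear} if $Y=\Ev X_{[n]}+\Gv Z$, where $\Ev$ and $\Gv$ are matrices over $\Fb_q$ and $Z$ is an independent uniform vector private to the server.
Let $\blin$ and $\Llin$ be the infima of the rate and of the leakage rate over all valid linear codes, \emph{all} $t$, and \emph{all} finite fields.

For a subspace $C\subseteq(\Fb_q^t)^n$, write $C|_J$ for its projection onto the blocks in $J$.
Call $C$ \emph{admissible} if, for every receiver $i$,
\begin{align}\label{eq:adm}
z\in C,\quad z_{A_i}=0\quad\Longrightarrow\quad z_{w_i}=0.
\end{align}
Equivalently, $\dim C|_{A_i}=\dim C|_{A_i\cup\{w_i\}}$.
Admissibility and all these dimensions are thus preserved under field extension.
The next lemma is the kernel form of the rank formula in \cite[Theorem 1]{liu2022}.

\begin{lemma}\label{lem:kernel}
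A linear code is valid if and only if $C=\{x:\Ev x\in\operatorname{im}\Gv\}$ is admissible.
Its rate is at least $n-t^{-1}\dim C$, and
\begin{align}\label{eq:leak}
\Lc=s-t^{-1}\dim C|_S .
\end{align}
Every admissible $C$ arises from a deterministic linear code of rate exactly $n-t^{-1}\dim C$.
\end{lemma}

\begin{IEEEproof}
Given $Y=y$, the tuple $X_{[n]}$ is uniform on $\{x:y-\Ev x\in\operatorname{im}\Gv\}$, which is a coset of $C$.
Receiver $i$ decodes if and only if no two elements of a coset agree on $A_i$ and differ at $w_i$, and this is \eqref{eq:adm}.
Different cosets give different codewords, which bounds the rate.
Given $Y$, the tuple $X_S$ is uniform on a coset of $C|_S$, which gives \eqref{eq:leak}.
For the last claim, take $\Gv=0$ and let $\Ev$ have full row rank and kernel $C$.
\end{IEEEproof}

Since $\dim C|_S\ge\dim C-ut$, we always have $\Llin\le\blin$.

\begin{remark}
The proof also gives $t\Lc=I(X_S;Y)$ in base $q$.
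Moreover, if \eqref{eq:adm} fails, then receiver $i$ errs with probability at least $1/2$.
Our lower bounds therefore remain true for mutual information leakage and for vanishing decoding error.
\end{remark}

\section{A Deterministic Nonlinear Index Code}\label{sec:code}

The scheme in this section combines two characteristics, as in \cite{dfz,lubetzky}, and applies a one-time pad to the result, as in \cite{mojahedian}.

Let $\Gamma_0$ be a problem with message set $S$.
An $r\times s$ integer matrix $\Bv$ \emph{serves} $\Gamma_0$ if, for every receiver $i$, there is a prime $p\in\{2,3\}$ such that the row space of $\Bv$ modulo $p$ contains a vector that is nonzero at $w_i$ and zero outside $A_i\cup\{w_i\}$.

Given such a matrix, form the \emph{keyed extension} $\Gamma$ of $\Gamma_0$ as follows.
Add a set $U$ of $u=6r$ non-sensitive messages, known to all receivers of $\Gamma_0$.
For each $j\in U$, add a receiver that wants $X_j$ and knows $X_S$.
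If $\Gamma_0$ is undirected, then so is $\Gamma$.

\begin{proposition}\label{prop:keyed}
For every $q$, the keyed extension has a valid deterministic code with $t=1$, perfect secrecy, and rate $u=\beta(\Gamma)$.
Furthermore,
\begin{align*}
\blin(\Gamma)\ge\blin(\Gamma_0),\qquad \Llin(\Gamma)\ge\blin(\Gamma_0)-u.
\end{align*}
\end{proposition}

\begin{IEEEproof}
Represent the elements of $\Fb_q$ by distinct binary strings of length $\ell=\lceil\log_2q\rceil$.
Then $X_S$ becomes an $s\times\ell$ matrix $\Theta$ with entries in $\{0,1\}$.
The matrix $\Bv\Theta\bmod 6$ has at most $6^{r\ell}\le q^{6r}$ values, so it can be encoded injectively as a vector $\theta(X_S)\in\Fb_q^u$.
The server sends
\begin{align*}
Y=X_U+\theta(X_S),
\end{align*}
which is independent of $X_S$.

A receiver that knows $X_S$ recovers $X_U$.
A receiver $i$ of $\Gamma_0$ knows $X_U$, so it learns $\Bv\Theta$ modulo its prime $p$.
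It takes the promised combination of rows and removes its side information.
This yields row $w_i$ of $\Theta$ modulo $p$, and hence $X_{w_i}$.
The rate $u$ is optimal because, in any valid code, $Y$ determines $X_U$ once $X_S$ is fixed.

Now let $C$ be admissible for $\Gamma$.
Then $C_0=\{z_S:z\in C,\ z_U=0\}$ is admissible for $\Gamma_0$, and
\begin{align*}
\dim C|_S\le\dim C\le\dim C_0+ut\le(s-\blin(\Gamma_0)+u)t.
\end{align*}
Both inequalities now follow from Lemma~\ref{lem:kernel}.
\end{IEEEproof}

We next define the main family of problems.
Fix $s\ge2$ and $d\ge1$, put $k=\lceil\log_2s\rceil$, and identify $S$ with a subset of $\{0,1\}^k$.
For every $w\in S$, every $p\in\{2,3\}$, and all $\xi_1,\dots,\xi_d\in\Fb_p^k$, the problem $\Gamma_0(s,d)$ has a receiver that wants $X_w$ and knows the messages indexed by
\begin{align}\label{eq:flat}
\{v\in S\setminus\{w\}:\ \xi_j\cdot(v-w)=0\text{ in }\Fb_p,\ \forall j\in[d]\}.
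\end{align}

Let $\Bv$ have one row $(\prod_{i\in I}v_i)_{v\in S}$ for each $I\subseteq[k]$ with $|I|\le2d$.
The polynomial
\begin{align*}
\prod_{j=1}^d\big(1-(\xi_j\cdot(v-w))^{p-1}\big)
\end{align*}
over $\Fb_p$ equals $1$ at $w$ and on the set \eqref{eq:flat}, and it vanishes elsewhere on $S$.
Its degree is at most $2d$, and on $\{0,1\}^k$ it agrees with a multilinear polynomial of no larger degree.
Hence $\Bv$ serves $\Gamma_0(s,d)$.
We denote the keyed extension by $\Gamma(s,d)$.

\section{A Lower Bound on $\Llin$ Over All Fields}\label{sec:main}

\begin{theorem}\label{thm:main}
The problem $\Gamma(s,d)$ has
\begin{align*}
u=6\sum_{j\le2d}\binom kj\le6(k+1)^{2d}
\end{align*}
non-sensitive messages and at most $2s\cdot3^{dk}+u$ receivers.
For every $q$, a deterministic code with $t=1$ attains perfect secrecy at rate $\beta=u$.
In contrast,
\begin{align}\label{eq:main}
\blin\ge s^{1-2^{-d}},\qquad \Llin\ge s^{1-2^{-d}}-u.
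\end{align}
\end{theorem}

The proof is by induction on $d$, and the induction requires messages of unequal lengths.
Let $p$ be a prime and let $\Fb$ be a field that contains an element $\omega$ of multiplicative order $p$.
In particular, $p\ne0$ in $\Fb$.
Let $J\subseteq\Fb_p^k$, and let
\begin{align*}
Q=\bigoplus_{v\in J}Q_v\neq0,
\end{align*}
where the $Q_v$ are finite-dimensional $\Fb$-spaces, some of which may be zero.
The \emph{redundancy} of a subspace $C\subseteq Q$ is
\begin{align*}
b(C,Q)=1-\frac{\dim C}{\dim Q}.
\end{align*}
For $\xi\in\Fb_p^k$ and $c\in\Fb_p$, put $J_{\xi,c}=\{v\in J:\xi\cdot v=c\}$.

\begin{lemma}\label{lem:square}
For every subspace $C\subseteq Q$, there are subspaces $Q'_v\subseteq Q_v$ and a set $H=J_{\xi,c}$ such that $Q'=\bigoplus_vQ'_v$ satisfies $Q'|_H\ne0$ and
\begin{align*}
b\big((C\cap Q')|_H,\;Q'|_H\big)\le b(C,Q)^2 .
\end{align*}
\end{lemma}

\begin{IEEEproof}
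Let $T_\xi:Q\to Q$ multiply each block $Q_v$ by $\omega^{\xi\cdot v}$, so that $T_\xi T_\eta=T_{\xi+\eta}$.
For a subspace $V\subseteq Q$, define
\begin{align*}
f(V)=\Eb_\xi\dim(V\cap T_\xi C),
\end{align*}
where $\xi$ is uniform on $\Fb_p^k$.
Then $f(T_\eta V)=f(V)$ for all $\eta$.
For any subspace $D$, the space $(V+V')\cap D$ contains $(V\cap D)+(V'\cap D)$.
Taking dimensions and averaging over $D=T_\xi C$ gives
\begin{align}\label{eq:super}
f(V+V')\ge f(V)+f(V')-f(V\cap V').
\end{align}

We first choose $Q'$.
Let
\begin{align}\label{eq:rho}
\rho=\max_{V\ne0}\frac{f(V)}{\dim V}.
\end{align}
Taking $V=Q$ shows that $1-b(C,Q)\le\rho\le1$.
Call $V$ \emph{tight} if $f(V)=\rho\dim V$.
If $V$ and $V'$ are tight, then \eqref{eq:super} and $f(V\cap V')\le\rho\dim(V\cap V')$ show that $V+V'$ is tight.
Fix a nonzero tight $V$ and set $Q'=\sum_\eta T_\eta V$.
This space is nonzero, tight, and invariant under every $T_\xi$.
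The projection of $Q$ onto $Q_v$ equals
\begin{align*}
p^{-k}\sum_\xi\omega^{-\xi\cdot v}\,T_\xi ,
\end{align*}
so it also preserves $Q'$.
Hence $Q'=\bigoplus_vQ'_v$, where $Q'_v=Q'\cap Q_v$.

We next choose $\xi$.
Put $C'=C\cap Q'$.
By invariance, $Q'\cap T_\xi C=T_\xi C'$ for every $\xi$.
Therefore $\dim C'=f(Q')=\rho\dim Q'$, and
\begin{align*}
\Eb_\xi\dim(C'+T_\xi C')
&=2\dim C'-\Eb_\xi\dim(C'\cap T_\xi C')\\
&\overset{(a)}{=}2\dim C'-f(C')\\
&\overset{(b)}{\ge}(2\rho-\rho^2)\dim Q'\\
&\overset{(c)}{\ge}\big(1-b(C,Q)^2\big)\dim Q',
\end{align*}
where (a) uses $C'\cap T_\xi C=C'\cap T_\xi C'$, (b) applies \eqref{eq:rho} to $C'$, and (c) uses $0\le1-\rho\le b(C,Q)$.
Fix a $\xi$ for which $\dim(C'+T_\xi C')$ is at least its average.

Finally, $T_\xi$ acts as a single scalar on the blocks of each $J_{\xi,c}$.
Thus both $C'$ and $T_\xi C'$ lie in $\bigoplus_cC'|_{J_{\xi,c}}$, and
\begin{align*}
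\sum_c\dim C'|_{J_{\xi,c}}\ge\big(1-b(C,Q)^2\big)\sum_c\dim Q'|_{J_{\xi,c}}.
\end{align*}
The values of $c$ with $Q'|_{J_{\xi,c}}=0$ contribute to neither side.
At least one of the remaining values satisfies the inequality on its own, and we take $H=J_{\xi,c}$ for that value.
\end{IEEEproof}

For $d\ge0$, call $C\subseteq Q$ \emph{$d$-local} if the following holds for all $w\in J$ and $\xi_1,\dots,\xi_d\in\Fb_p^k$:
whenever $z\in C$ vanishes at every $v\in J\setminus\{w\}$ that satisfies $\xi_j\cdot v=\xi_j\cdot w$ for all $j\in[d]$, it also vanishes at $w$.

\begin{lemma}\label{lem:local}
If $C\subseteq Q$ is $d$-local, then $b(C,Q)\ge|J|^{-2^{-d}}$.
\end{lemma}

\begin{IEEEproof}
For $d=0$, the hypothesis says that $C\cap Q_w=0$ for all $w$.
Hence
\begin{align*}
\dim Q-\dim C\ge\max_w\dim Q_w\ge\frac{\dim Q}{|J|}.
\end{align*}

For $d\ge1$, take $Q'$ and $H=J_{\xi,c}$ from Lemma~\ref{lem:square}.
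We claim that $(C\cap Q')|_H$ is $(d-1)$-local on $H$.
Given $w\in H$ and $\xi_1,\dots,\xi_{d-1}$, put $\xi_d=\xi$.
The points of $H$ that satisfy the first $d-1$ equations are exactly the points of $J$ that satisfy all $d$ equations.
Every vector of $(C\cap Q')|_H$ is the restriction of a vector of $C$, so the claim follows from the $d$-locality of $C$.
By Lemma~\ref{lem:square} and induction,
\begin{align*}
b(C,Q)^2\ge|H|^{-2^{-(d-1)}}\ge|J|^{-2^{-(d-1)}}.
\end{align*}
Taking square roots completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The numbers of messages and receivers follow from the construction.
By Proposition~\ref{prop:keyed}, it remains to show that $\blin(\Gamma_0(s,d))\ge s^{1-2^{-d}}$.

Let $C$ be admissible for $\Gamma_0(s,d)$, for any $q$ and $t$.
Choose $p\in\{2,3\}$ not dividing $q$, and extend scalars to a field $\Fb$ with an element of order $p$.
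Regard $J=S$ as a subset of $\Fb_p^k$ and put $Q_v=\Fb^t$.
The receivers \eqref{eq:flat} for this $p$ make $C$ $d$-local.
Lemma~\ref{lem:local} gives $s-t^{-1}\dim C\ge s^{1-2^{-d}}$, and Lemma~\ref{lem:kernel} applies.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
For all sufficiently large $s$, there is a problem on $n=s+u$ messages, with $n^{O(\log\log n)}$ receivers, such that
\begin{align*}
&\Lc^*=0,\qquad \beta=u=(\log n)^{O(\log\log n)},\\
&\blin\ge\Llin\ge\Big(1-\frac1{\log_2n}\Big)n.
\end{align*}
For fixed $\epsilon>0$ and large $s$, there is also a problem with polynomially many receivers, $\Lc^*=0$, $\beta=u=(\log n)^{O(1)}$, and $\Llin\ge n^{1-\epsilon}$.
\end{corollary}

\begin{IEEEproof}
Take $d=\lceil2\log_2k\rceil$.
Then $s^{-2^{-d}}\ge2^{-1/k}\ge1-(\ln2)/k$, so \eqref{eq:main} gives $\Llin\ge(1-(\ln2)/k)n-2u$.
The first claim follows since $k=(1+o(1))\log_2n$, $u=o(n/\log n)$, and $\ln2<1$.
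For the second claim, fix $d$ with $2^{-d}<\epsilon$.
\end{IEEEproof}

\begin{example}
For $s=2^{22}$ and $d=1$, we have $u=1524$ and $\Llin\ge2048-1524=524$.
For $s=2^{100}$ and $d=3$, we have $u<2^{33}$ and $\Llin>2^{87}$.
In both cases $\Lc^*=0$.
\end{example}

\begin{remark}
Two classical ideas enter Lemma~\ref{lem:square}.
The first is that taking the union of a set with a random translate squares, on average, the density of its complement, as in the analysis of linear hashing \cite{hashing}.
The second is the choice of a subspace of maximal slope, as in the Harder--Narasimhan filtration \cite{hn}.
That choice is what makes the squaring work for subspaces.
The characteristic matters only through $\omega$, which forces the invariant space $Q'$ to split across the messages.
\end{remark}

\section{A Lower Bound for Undirected Problems}\label{sec:graph}

Theorem~\ref{thm:main} uses many receivers per message.
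For undirected problems we return to the method of \cite{lubetzky}, which uses graphs of the type in \cite{fw,alon} and a low-rank matrix fitting the complement graph.
The additional observation is that a single such matrix works in all characteristics but one.

\begin{theorem}\label{thm:graph}
For every $s\ge4$, there are a number $\sigma=\exp(O(\sqrt{\log s\log\log s}))$ and an undirected problem with $s$ sensitive messages such that $\Lc^*=0$, $\beta=u\le12\sigma^3$, and
\begin{align*}
\blin\ge\lfloor s/2\rfloor/\sigma,\qquad \Llin\ge\lfloor s/2\rfloor/\sigma-u.
\end{align*}
In particular, $\Llin$ and $\blin/\beta$ are both $n^{1-o(1)}$.
\end{theorem}

\begin{IEEEproof}
Let $k$ be the least positive integer with $k^k\ge s$, and put $\sigma=(1+k^2)^{\sqrt k}$.
Since $k=O(\log s/\log\log s)$, this has the stated size.
Split $S$ into parts $S_2$ and $S_3$, each of size at least $\lfloor s/2\rfloor$, and label each part by distinct words of $[k]^k$.
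For $p\in\{2,3\}$, let $P_p$ be the least power of $p$ that is at least $\sqrt k$, so that $P_p<3\sqrt k$.
Join distinct $v,w\in S_p$ when $P_p$ divides their Hamming distance $\Delta(v,w)$.
There are no edges between the parts.
This graph defines $\Gamma_0$.

Suppose that $g$ is a rational polynomial of degree at most $e$ whose values on $\Zb$ lie in a subring $R$ of $\mathbb{Q}$.
Newton interpolation gives $g(x)=\sum_{j\le e}c_j\binom{k-x}{j}$ with $c_j\in R$.
Hence
\begin{align}\label{eq:newton}
g(\Delta(v,w))=\sum_{I\subseteq[k],\,|I|\le e}c_{|I|}\,\mathbf{1}(v_I=w_I).
\end{align}
Let $\Bv_{p,e}$ have the rows $(\mathbf{1}(v_I=a))_{v\in S_p}$, for $|I|\le e$ and $a\in[k]^I$.
It has at most $(1+k^2)^e$ rows.
By \eqref{eq:newton}, each vector $(g(\Delta(v,w)))_{v\in S_p}$ is an $R$-linear combination of these rows.

For achievability, take $g(x)=\binom{x-1}{P_p-1}$ and $R=\Zb$.
We have $g(0)=\pm1$.
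By Lucas' theorem, $p$ divides $g(x)$ for every positive integer $x$ not divisible by $P_p$.
So the block diagonal matrix with blocks $\Bv_{p,P_p-1}$, $p\in\{2,3\}$, serves $\Gamma_0$.
It has at most $2\sigma^3$ rows.

For the converse, let $C$ be admissible for $\Gamma_0$ over $\Fb_q$, and choose $p\in\{2,3\}$ not dividing $q$.
Take
\begin{align*}
g(x)=\binom{x/P_p-1}{e},\qquad e=\lfloor k/P_p\rfloor\le\sqrt k.
\end{align*}
Binomial polynomials map $\ell$-adic integers to $\ell$-adic integers, and $x/P_p$ is an $\ell$-adic integer for every $x\in\Zb$ and every prime $\ell\ne p$.
Thus we may take $R=\Zb[1/p]$, a ring that maps homomorphically to $\Fb_q$.
By \eqref{eq:newton}, the matrix $\Nv=[g(\Delta(v,w))]_{w,v\in S_p}$ has rank at most $\sigma$ over $\Fb_q$.
Its diagonal entries equal $(-1)^e$.
It vanishes on edges, because $g(jP_p)=0$ for $1\le j\le e$.

By admissibility, each block $z_w$ of $z\in C$ is a linear function of the blocks at the neighbors of $w$.
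Collect these relations for $w\in S_p$ into a matrix $\Mv$ with $t\times t$ blocks.
Its diagonal blocks are identities, its blocks at distinct non-adjacent pairs are zero, and $\rk\Mv\le st-\dim C$.
The block matrix $[\Nv_{wv}\Mv_{wv}]$ is therefore plus or minus the identity.
Writing $\Nv$ as a sum of at most $\sigma$ rank-one matrices expresses it as a sum of at most $\sigma$ row and column rescalings of $\Mv$.
Hence
\begin{align*}
t|S_p|\le\sigma\rk\Mv\le\sigma(st-\dim C).
\end{align*}
So $\blin(\Gamma_0)\ge\lfloor s/2\rfloor/\sigma$, and Proposition~\ref{prop:keyed} completes the proof.
\end{IEEEproof}

\section{A Lower Bound for Few Sensitive Messages}\label{sec:fixed}

So far the non-sensitive messages have been few.
When they are plentiful, the demands placed on them can prevent linear codes from hiding much more than one message.

\begin{theorem}\label{thm:fixed}
For every $s\ge2$ and $\epsilon>0$, there is a problem with $s$ sensitive messages and $\Llin>s-1-\epsilon$ that has a deterministic code with perfect secrecy for every $q$ and all sufficiently large $t$.
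Each receiver knows at most two messages, and a message may be wanted by several receivers.
\end{theorem}

We use a version of the Fano and non-Fano rank inequalities of \cite{dfz,bkl2011}, and include its proof.

\begin{lemma}\label{lem:fano}
Let $\Fb$ be a field.
Put $p=3$ if $\Fb$ has characteristic $2$, and $p=2$ otherwise.
Let $V$ map subspaces of $\Fb_p^r$ to subspaces of a finite-dimensional $\Fb$-space, with $V(0)=0$ and $V(F+F')=V(F)+V(F')$.
Suppose that $\dim V(F)=\phi(\dim F)$ for some function $\phi$.
Then the increments $\delta_j=\phi(j)-\phi(j-1)$ satisfy $\delta_{j+2}\le\frac45\delta_j$ for $1\le j\le r-2$.
\end{lemma}

\begin{IEEEproof}
If $\dim F=i-1$ and $v\notin F$, then $\delta_i=\phi(1)-\dim(V(\langle v\rangle)\cap V(F))$.
The increments are therefore non-increasing.

Fix $F$ of dimension $j-1$ and vectors $e_1,e_2,e_3$ that are independent modulo $F$.
Put $e_0=e_1+e_2+e_3$ and $f_i=e_0-e_i$ for $i\in[3]$.
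For nonzero $v\in\langle e_1,e_2,e_3\rangle$, let $[v]$ be the image of $V(\langle v\rangle)$ modulo $V(F)$.
Then $\dim[v]=\delta_j$.
With $\eta=\delta_j-\delta_{j+2}$, we also have
\begin{align}\label{eq:eta}
v\notin\langle v',v''\rangle\ \Longrightarrow\ \dim\big([v]\cap([v']+[v''])\big)\le\eta.
\end{align}

The space $[e_0]$ lies in each $[e_i]+[f_i]$ and in $[e_1]+[e_2]+[e_3]$.
So there are linear maps $\pi_i,\tau_i:[e_0]\to[e_i]$ with $z-\pi_iz\in[f_i]$ and $\sum_i\tau_iz=z$.
The vector
\begin{align*}
(\tau_i-\pi_i)z=(z-\pi_iz)-\sum_{l\ne i}\tau_lz
\end{align*}
lies in $[e_i]\cap\sum_{l\ne i}[e_l]$, where $l$ ranges over $[3]$.
By \eqref{eq:eta}, each $\tau_i-\pi_i$ has rank at most $\eta$.
Their common kernel $D$ has dimension at least $\delta_j-3\eta$, and
\begin{align}\label{eq:two}
\sum_{i=1}^3(z-\pi_iz)=2z,\qquad z\in D.
\end{align}

If $p=2$, then $2\ne0$ in $\Fb$ and $f_3=f_1+f_2$.
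So \eqref{eq:two} gives $D\subseteq[e_0]\cap([f_1]+[f_2])$.
As $e_0\notin\langle f_1,f_2\rangle$, we get $\dim D\le\eta$.

If $p=3$, then $2=0$ in $\Fb$ and $f_1,f_2,f_3$ are independent.
By \eqref{eq:two}, the map $z\mapsto z-\pi_1z$ sends $D$ into $[f_1]\cap([f_2]+[f_3])$.
Its kernel lies in $[e_0]\cap[e_1]$, so \eqref{eq:eta} gives $\dim D\le2\eta$.

In both cases $\delta_j\le5\eta$, which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Choose an even $N\ge2$ such that $\gamma=(4/5)^{N/2}$ satisfies $1/(1-\gamma)<1+\epsilon$, and put $r=2Ns$.
For $p\in\{2,3\}$, let $U_p$ be the set of nonzero subspaces of $\Fb_p^r$ of dimension at most $N$.
Let $U$ be the disjoint union of $U_2$ and $U_3$.
Split the coordinates of $\Fb_p^r$ into $2s$ consecutive groups of size $N$, and let $B_{p,1},\dots,B_{p,2s}\in U_p$ be the corresponding coordinate subspaces.
For each $p$, there are two kinds of receivers.
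\begin{enumerate}
\item For $F,F',F''\in U_p$ with $F\subseteq F'+F''$ and $F\notin\{F',F''\}$, a receiver wants $X_F$ and knows $X_{F'}$ and $X_{F''}$. We allow $F'=F''$.
\item For $i\in S=[s]$, a receiver wants $X_i$ and knows the messages indexed by $B_{p,2i-1}$ and $B_{p,2i}$.
\end{enumerate}

We first give the code.
For large $t$, the integer $a_p=\lfloor(t/N)\log_pq\rfloor$ is positive, so $p^{Na_p}\le q^t\le p^{2Na_p}$.
Encode each sensitive message injectively as a $2N\times a_p$ matrix over $\Fb_p$, and stack these into an $r\times a_p$ matrix $\Theta_p$.
For $F\in U_p$, let the rows of $\Bv_F$ form a basis of $F$.
The product $\Bv_F\Theta_p$ has at most $q^t$ values, so it can be encoded injectively as $\theta_F\in\Fb_q^t$.
The server sends $X_F+\theta_F$ for every $F\in U$, and this tuple is independent of $X_S$.
A receiver of the first kind learns $\theta_{F'}$ and $\theta_{F''}$, computes $\theta_F$, and recovers $X_F$.
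A receiver of the second kind learns the $2N$ rows of $\Theta_p$ that encode $X_i$.

Now let $C$ be admissible over $\Fb_q$, and take $p$ as in Lemma~\ref{lem:fano}.
For each message $j$, let $V_j$ be the span of its $t$ coordinate functionals in the dual space of $C$.
Admissibility means that $V_{w_i}\subseteq\sum_{j\in A_i}V_j$ for all $i$.
For any subspace $F\subseteq\Fb_p^r$, let $V(F)$ be the sum of $V_\ell$ over the one-dimensional subspaces $\ell\subseteq F$.

The receivers of the first kind give $V(F+F')=V(F)+V(F')$.
For $F\in U_p$, they also give $V(F)\subseteq V_F$ directly, and $V_F\subseteq V(F)$ by induction on $\dim F$.
Hence $\dim V(F)\le t$ whenever $\dim F\le N$.
The receivers of the second kind give
\begin{align*}
\dim C|_S=\dim\sum_{i\in S}V_i\le\dim V(\Fb_p^r).
\end{align*}

Let $G=\mathrm{GL}_r(\Fb_p)$.
The map $F\mapsto\bigoplus_{g\in G}V(gF)$ satisfies the hypotheses of Lemma~\ref{lem:fano}, with $\phi(N)\le|G|t$.
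Applying the lemma $N/2$ times gives $\delta_{j+N}\le\gamma\delta_j$.
Summing the increments in groups of $N$, we obtain
\begin{align*}
|G|\dim C|_S\le\phi(r)\le\frac{\phi(N)}{1-\gamma}\le\frac{|G|t}{1-\gamma}.
\end{align*}
By \eqref{eq:leak}, $\Llin\ge s-1/(1-\gamma)>s-1-\epsilon$.
\end{IEEEproof}

\section{A General Upper Bound on $\Llin$}\label{sec:upper}

We close by bounding how large such separations can be.
The second bound below adapts the recursion behind the approximation algorithm of \cite{bkl2013}.

\begin{theorem}\label{thm:upper}
If $s\ge1$ and $\Lc^*(\Gamma)=0$, then
\begin{align}\label{eq:up1}
\Llin(\Gamma)\le s-\frac{n}{u+1}\le s-1.
\end{align}
If also $u\ge1$, then
\begin{align}\label{eq:up2}
\Llin(\Gamma)\le2u\,n^{1-1/u}.
\end{align}
\end{theorem}

\begin{IEEEproof}
We work with $\tilde\Gamma$, whose valid codes are also valid for $\Gamma$.
By \eqref{eq:liu}, $\beta(\tilde\Gamma)\le u$.
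Call a nonempty set $B\subseteq[n]$ a \emph{stopping set} if $w_i\in B$ implies $A_i\cap B\ne\emptyset$ for every receiver $i$.
Every stopping set meets $S$, because of the added receivers.
Call a set \emph{acyclic} if it contains no stopping set.
If $J$ is acyclic, then $X_J$ can be decoded one message at a time from $Y$ and $X_{[n]\setminus J}$.
Thus $|J|\le\beta(\tilde\Gamma)\le u$.

To prove \eqref{eq:up1}, take the $n$ cyclic intervals of length $t=u+1$ in $[n]$, and choose a stopping set in each.
Every message lies in $t$ intervals, so we can assign one of its coordinates to each of them.
For every interval, form the indicator vector of its stopping set in the coordinates assigned to that interval.
These $n$ vectors have disjoint supports, so their span $C$ is admissible by the definition of a stopping set.
Each of them is nonzero on $S$, so $\dim C|_S=n$.
Now \eqref{eq:leak} gives \eqref{eq:up1}.

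To prove \eqref{eq:up2}, take $t=1$ and a field with at least $n$ elements.
Let $J$ be a nonempty set of wanted messages whose acyclic subsets have size at most $a$.
We show by induction on $a$ that at most $2a|J|^{1-1/a}$ linear combinations of $X_J$ satisfy all receivers with $w_i\in J$.
Note that an acyclic set disjoint from $A_i\cup\{w_i\}$ stays acyclic when $w_i$ is added.

If $a=1$, each such receiver therefore knows the rest of $X_J$, and one sum suffices.
If $a\ge2$, put $\tau=|J|^{1-1/a}$ and start with $J'=J$.
While some receiver has $w_i\in J'$ and $B=J'\setminus(A_i\cup\{w_i\})$ has size at least $\tau$, encode $B$ separately and remove it from $J'$.
The acyclic subsets of $B$ have size at most $a-1$, so this costs at most
\begin{align*}
2(a-1)|B|^{1-1/(a-1)}\le2(a-1)|B|\,|J|^{-1/a}.
\end{align*}
These steps cost at most $2(a-1)\tau$ in total.
When they stop, each receiver with $w_i\in J'$ lacks at most $\lceil\tau\rceil$ messages of $J'$.
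A Vandermonde matrix with $\lceil\tau\rceil\le2\tau$ rows satisfies all of them, which completes the induction.
Taking $a=u$ and $J$ the set of all wanted messages, and using $\Llin\le\blin$, gives \eqref{eq:up2}.
\end{IEEEproof}

\begin{remark}
By Theorem~\ref{thm:fixed} and \eqref{eq:up1}, the supremum of $\Llin$ over problems with $s$ sensitive messages that admit perfect secrecy is exactly $s-1$.
By \eqref{eq:up2}, a problem with $\Lc^*=0$ and $\Llin=\Omega(n)$ must have $u=\Omega(\log n/\log\log n)$.
We do not know whether $u$ can be made polylogarithmic in the first part of Corollary~\ref{cor:main}.
\end{remark}

\begin{remark}
For undirected problems with $\Lc^*=0$ and $u=n^{o(1)}$, the bound $n^{1-o(1)}$ in Theorem~\ref{thm:graph} cannot be raised to $\Omega(n)$.
Independent sets are acyclic, so they have size at most $u$.
By Ramsey's theorem, any $(u+1)^{c-1}$ vertices then contain a clique of size $c$.
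Covering by cliques gives $\blin\le n/c+(u+1)^{c-1}$ for every $c$, and hence $\Llin=o(n)$.
Whether $\Lc^*=0$ and $\Llin=(1-o(1))n$ can hold together with one receiver per message and asymmetric side information is left open.
\end{remark}

\begin{thebibliography}{19}

\bibitem{birk}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{baryossef}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{smith}
G.~Smith, ``On the foundations of quantitative information flow,'' in \emph{Proc. FoSSaCS}, 2009.

\bibitem{issa}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.

\bibitem{liu2021}
Y.~Liu, L.~Ong, P.~L. Yeoh, P.~Sadeghi, J.~Kliewer, and S.~Johnson, ``Information leakage in index coding,'' in \emph{Proc. IEEE ITW}, 2021; arXiv:2205.10821.

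\bibitem{liu2022}
Y.~Liu, L.~Ong, P.~L. Yeoh, P.~Sadeghi, J.~Kliewer, and S.~Johnson, ``Information leakage in index coding with sensitive and non-sensitive messages,'' arXiv:2205.10827, 2022.

\bibitem{lubetzky}
E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.

\bibitem{dau}
S.~H. Dau, V.~Skachek, and Y.~M. Chee, ``On the security of index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.

\bibitem{dfz}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~8, 2005.

\bibitem{rouayheb}
S.~El~Rouayheb, A.~Sprintson, and C.~Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, 2010.

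\bibitem{sharififar}
A.~Sharififar, P.~Sadeghi, and N.~Aboutorab, ``Broadcast rate requires nonlinear coding in a unicast index coding instance of size 36,'' arXiv:2102.01526, 2021.

\bibitem{bkl2011}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011; arXiv:1108.2489.

\bibitem{bukh}
B.~Bukh and C.~Cox, ``On a fractional version of Haemers' bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.

\bibitem{mojahedian}
M.~M. Mojahedian, M.~R. Aref, and A.~Gohari, ``Perfectly secure index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, 2017.

\bibitem{hashing}
N.~Alon, M.~Dietzfelbinger, P.~B. Miltersen, E.~Petrank, and G.~Tardos, ``Linear hash functions,'' \emph{J. ACM}, vol.~46, no.~5, 1999.

\bibitem{hn}
G.~Harder and M.~S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol.~212, 1975.

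\bibitem{fw}
P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol.~1, no.~4, 1981.

\bibitem{alon}
N.~Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol.~18, no.~3, 1998.

\bibitem{bkl2013}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013.

\end{thebibliography}

\end{document}
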